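# Directional Flatness of Convex Programs at Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mao and Ye introduced directional $V$-flatness as a hypothesis for estimating directional subdifferentials of value functions. We ask whether a fixed convex program satisfies it at almost every parameter. For every nonzero separable parameter space, this is true of all convex programs exactly when the decision space has dimension at most three. In dimension four, flatness can fail at every parameter, even with a unique solution and a quadratic value function. In infinite dimensions it can fail at every parameter in every nonzero direction. We also determine how many directions can be lost at a typical parameter and the largest Hausdorff dimension of each exceptional set.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces. We study the parametric program

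$$\min_{y\in Y} f(x,y)\quad\text{s.t.}\quad (x,y)\in\Lambda, \tag{1.1}$$

where $f$ is convex and continuous and $\Lambda\subset X\times Y$ is closed and convex. This is the convex case of the model in [14], with the identity as constraint mapping. Write $\Gamma(x)$ for the feasible set, $V(x)$ for the optimal value and $S(x)$ for the solution set. We assume that $S(x)\ne\emptyset$ for all $x$ in a nonempty open set $O\subset X$.

Directional sensitivity analysis seeks to bound $\partial V(\bar x;u)$ by the multiplier sets

$$M(\bar z;w):=\{x^*\mid (x^*,0)\in\partial f(\bar z;w)+N(\bar z;\Lambda;w)\}, \tag{1.2}$$

where $\bar z=(\bar x,\bar y)$, $\bar y\in S(\bar x)$ and $w=(u,v)$. In finite dimensions, Benko, Gfrerer and Outrata [6] and Bai and Ye [3] obtain such bounds when $S$ is inner calm. Without a condition of that kind, their estimates also involve the directions $(0,v)$. Mao and Ye [14, Definition 3.14 and Theorem 3.18] work in Asplund spaces and assume *directional $V$-flatness* instead. This requires feasible points $\bar y+tv+o(t)$ that are $o(t)$-optimal for the parameter $\bar x+tu$.

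These conditions are imposed at one parameter, and it is natural to ask how often they hold. Conditions on $S$ may never hold, since every continuous function $\mathbb R\to\mathbb R$ is locally the solution mapping of a convex program (Lemma 3.7). Flatness could behave better. The generic results closest to this question perturb the objective linearly [10] or assume semialgebraic data [9]. To our knowledge, the following has not been asked.

> Is a fixed convex program directionally $V$-flat at almost every parameter?

The answer depends only on $m=\dim Y$, and the threshold moves with the class of objectives.

| Objective | Every program is flat almost everywhere if and only if |
|---|---|
| convex and differentiable | $m\le4$ |
| convex | $m\le3$ |
| lower-$C^2$ (with $X=\mathbb R^n$ and $\Lambda$ compact) | $m\le2$ |

Above each threshold, flatness can fail at every parameter. For convex programs we prove three more precise statements.

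- At almost every parameter, the flat directions contain a closed subspace of codimension at most $\max\{0,\lfloor m/2\rfloor-1\}$.
- For $X=\mathbb R^n$, the parameters at which at least $k$ directions are lost form a set of Hausdorff dimension at most $\min\{n,\,n-k+(m-1)/2\}$.
- Both bounds are sharp.

For convex programs, flatness is also equivalent to the multiplier estimate. The same thresholds therefore govern the conclusion of [14, Theorem 3.18], as well as its hypothesis.

Section 2 collects tools from convex analysis and geometric measure theory. Section 3 contains the main results, Theorems 3.5, 3.6 and 3.8, and their consequences.

## Notation

We write $|\cdot|$ for Euclidean norms, $B_\delta(a)$ for closed balls and $P_F$ for the orthogonal projection onto a subspace $F$. Hausdorff measure and content are $\mathcal H^\alpha$ and $\mathcal H^\alpha_\infty$. The tangent cone, normal cone and indicator of $\Lambda$ are $T(z;\Lambda)$, $N(z;\Lambda)$ and $\delta_\Lambda$. A Borel subset of a separable Banach space is *Gauss null* if it is null for every nondegenerate Gaussian measure. In $\mathbb R^n$ this means Lebesgue null. The constant $C$ may change from line to line.

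## 2. Preliminaries

### 2.1. Convex programs and directional subdifferentials

The facts recalled here are standard; see [8, 18]. Put $\varphi=f+\delta_\Lambda$, and let $\bar z=(\bar x,\bar y)$ with $\bar x\in O$ and $\bar y\in S(\bar x)$. The Robinson–Ursescu theorem gives $\kappa>0$ such that

$$\operatorname{dist}(y,\Gamma(x))\le\kappa\operatorname{dist}(x,\Gamma^{-1}(y))\quad\text{for }(x,y)\text{ near }\bar z. \tag{2.1}$$

Hence the convex function $V$ is bounded above near $\bar x$, and so is Lipschitz near $\bar x$. Moreover,

$$\partial\varphi(\bar z)=\partial f(\bar z)+N(\bar z;\Lambda),\qquad \partial V(\bar x)=\{x^*\mid(x^*,0)\in\partial\varphi(\bar z)\}\neq\emptyset. \tag{2.2}$$

The support function $\sigma$ of $\partial\varphi(\bar z)$ therefore satisfies

$$\sigma(w)=f'(\bar z;w)+\delta_{T(\bar z;\Lambda)}(w)\ge V'(\bar x;u),\qquad w=(u,v). \tag{2.3}$$

Let $g$ be a convex function that is continuous at $z$, or the indicator of a closed convex set containing $z$. The directional subdifferential $\partial g(z;w)$ consists of the weak\* limits of sequences $p_i\in\partial g(z+t_iw_i)$ with $t_i\downarrow0$ and $w_i\to w$. We put $N(z;\Lambda;w)=\partial\delta_\Lambda(z;w)$. For these functions the definitions agree with those of [14]. The next lemma is familiar in finite dimensions; compare [3, formula (2)].

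**Lemma 2.1.** *For $g$ as above, $\partial g(z;w)$ is the set of maximizers of $\langle\cdot,w\rangle$ on $\partial g(z)$.*

*Proof.* Let $p$ be the weak\* limit of $p_i\in\partial g(z+t_iw_i)$. The $p_i$ are bounded, so the subgradient inequality gives $p\in\partial g(z)$. Monotonicity gives $\langle p_i-q,w_i\rangle\ge0$ for all $q\in\partial g(z)$. Hence $p$ is a maximizer.

Conversely, let $p$ be a maximizer. If $g$ is continuous at $z$, then $\langle p,w\rangle=g'(z;w)$. If $g$ is an indicator, then $w$ is tangent and $\langle p,w\rangle=0$. In both cases there are $t_i,\varepsilon_i\downarrow0$ and $w_i\to w$ with

$$g(z+t_iw_i)-g(z)-t_i\langle p,w_i\rangle\le\varepsilon_it_i.$$

Thus $p$ is an $\varepsilon_it_i$-subgradient at $z+t_iw_i$. The Brøndsted–Rockafellar theorem gives $p_i\in\partial g(z_i)$ with $\|z_i-z-t_iw_i\|\le t_i\sqrt{\varepsilon_i}$ and $\|p_i-p\|\le\sqrt{\varepsilon_i}$. So $p\in\partial g(z;w)$. ∎

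### 2.2. A Sard theorem for monotone operators

We need a version of Sard's theorem for maps defined on arbitrary sets. Its exponent is that of Federer [11, 3.4.3]. The density and chaining argument follows ideas of Bates [4] and Moreira [15].

**Lemma 2.2.** *Let $0\le r<\nu$, let $\Omega\subset\mathbb R^\nu$ be bounded, and let $g:\Omega\to\mathbb R^n$ be Lipschitz. Suppose there are $r$-dimensional subspaces $F_a\subset\mathbb R^n$ such that*

$$\operatorname{dist}(g(b)-g(a),F_a)\le C|b-a|^2\qquad(a,b\in\Omega). \tag{2.4}$$

*Then $\mathcal H^\alpha(g(\Omega))=0$ for $\alpha=(\nu+r)/2$.*

*Proof.* Extend $g$ to a Lipschitz map on $\mathbb R^\nu$. By compactness of the Grassmannian, (2.4) passes to $\overline\Omega$, so assume that $\Omega$ is compact. Define an outer measure by $\mu(A)=\mathcal H^\alpha_\infty(g(\Omega\cap A))$.

For $a\in\Omega$ and $\delta\le1$, the set $g(\Omega\cap B_\delta(a))$ lies in a box with $r$ sides $O(\delta)$ and all other sides $O(\delta^2)$. It is covered by $O(\delta^{-r})$ cubes of side $\delta^2$, so $\mu(B_\delta(a))\le C\delta^\nu$. Consequently $\mu$ vanishes on Lebesgue null sets. By the $5r$-covering lemma, it now suffices to prove

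$$\mu(B_\delta(a))=o(\delta^\nu) \tag{2.5}$$

at every density point $a$ of $\Omega$ at which $g$ is differentiable.

Assume $a=0$ and $g(0)=0$. Put $D=\nabla g(0)$, $F=F_0$ and $B_\delta=B_\delta(0)$. Every point of norm $O(\delta)$ is within $o(\delta)$ of $\Omega$, uniformly. Together with (2.4), this gives $\operatorname{range}D\subset F$. If $\operatorname{rank}D<r$, one long side of the box above can be taken to be $o(\delta)$, and (2.5) follows. So assume $\operatorname{range}D=F$.

We first show that

$$\|P_{F_b}-P_F\|\le C\delta\qquad(b\in\Omega\cap B_{2\delta}) \tag{2.6}$$

for small $\delta$. This is trivial if $r=0$. Otherwise choose an orthonormal basis $e_1,\dots,e_r$ of $F$, vectors $a_i$ with $Da_i=e_i$, and points $b_i=b+\delta a_i+o(\delta)$ in $\Omega$. The vectors $c_i=(g(b_i)-g(b))/\delta$ equal $e_i+o(1)$. By (2.4), applied at $b$ and at $0$, they lie within $O(\delta)$ of both $F_b$ and $F$. These two spaces therefore have nearly orthonormal bases that differ by $O(\delta)$, which proves (2.6).

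Fix an integer $K\ge1$. Suppose $b,b'\in\Omega\cap B_\delta$ and $|P_F(g(b')-g(b))|\le\delta^2/K$. Then $D(b'-b)=o(\delta)$. Choose $b_0=b,b_1,\dots,b_K=b'$ in $\Omega$ with

$$b_i=b+\tfrac iK(b'-b)+o(\delta).$$

Each increment $\Delta_i=g(b_{i+1})-g(b_i)$ is $o(\delta)$. By (2.4) and (2.6),

$$|P_{F^\perp}\Delta_i|\le C|b_{i+1}-b_i|^2+C\delta|\Delta_i|\le C\delta^2/K^2$$

once $\delta$ is small enough, depending on $K$. Summing over $i$ gives $|g(b')-g(b)|\le C\delta^2/K$, with $C$ independent of $K$.

Now split $P_Fg(B_\delta)$ into at most $C(K/\delta)^r$ sets of diameter at most $\delta^2/K$. For small $\delta$ we obtain

$$\mu(B_\delta)\le C(K/\delta)^r(\delta^2/K)^\alpha=CK^{r-\alpha}\delta^\nu.$$

Since $\alpha>r$ and $K$ is arbitrary, (2.5) holds. ∎

For a convex-valued mapping $G:X\times Y\rightrightarrows X^*\times Y^*$, define

$$L(z)=\operatorname{span}(G(z)-G(z)),\qquad H(z)=\{\xi\mid(\xi,0)\in L(z)\}.$$

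Let $R(z)$ be the projection of $L(z)$ onto $Y^*$. Then $\dim L(z)=\dim H(z)+\dim R(z)$. By convexity, every element of $L(z)$ is a multiple of a difference of two points of $G(z)$, provided $G(z)\ne\emptyset$.

The next proof adapts the use of Minty's parametrization for singular sets of monotone operators; see [1]. Related Sard theorems for differences of convex functions in the plane appear in [16].

**Proposition 2.3.** *Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, and let $G$ be monotone with convex values. For $1\le k\le n$ and $0\le j\le m$, put*

$$Z_{k,j}=\{x\mid \dim H(x,y)\ge k\text{ and }\dim R(x,y)\ge j\text{ for some }y\}.$$

*If $j<m$, then $\mathcal H^{n-k+(m-j)/2}(Z_{k,j})=0$. If $j=m$, then $Z_{k,j}$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-k}$.*

*Proof.* Put $\nu=n+m-k-j$. For each point $z=(x,y)$ occurring in the definition of $Z_{k,j}$, make the following choices:

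- a $k$-dimensional subspace $H_z\subset H(z)$;
- a $(k+j)$-dimensional subspace $L_z$ with $H_z\times\{0\}\subset L_z\subset L(z)$;
- a $\nu$-dimensional coordinate subspace $A$ complementary to $L_z$.

The map $P_{A^\perp}$ sends $L_z$ onto $A^\perp$. So there is a relative interior point $p_z$ of $G(z)$ for which $P_{A^\perp}p_z$ has rational coordinates. Choose an integer $i$ such that $|z|+|p_z|\le i$ and

$$p_z+(L_z\cap B_{1/i}(0))\subset G(z),\qquad |h|\le i\,(|P_{L_z}h|+|P_Ah|)\ \text{ for all }h.$$

The data $(A,P_{A^\perp}p_z,i)$ divide the points $z$ into countably many classes. Fix one class.

Let $z,z'$ belong to it, and put $h=z'-z$ and $q=p_{z'}-p_z\in A$. Monotonicity gives $\langle q-e,h\rangle\ge0$ for all $e\in L_z\cap B_{1/i}(0)$. Hence

$$0\le|P_{L_z}h|\le i\,\langle q,P_Ah\rangle.$$

Set $a=P_A(z+p_z)$ and $a'=P_A(z'+p_{z'})$. Then $|a'-a|^2=|P_Ah|^2+|q|^2+2\langle q,P_Ah\rangle$, so

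$$|P_Ah|\le|a'-a|,\qquad |P_{L_z}h|\le i\,|a'-a|^2.$$

It follows that $a\mapsto x$ is a well-defined Lipschitz map on a bounded subset of $A\cong\mathbb R^\nu$. If $j=m$, then $\nu=n-k$ and we are done. If $j<m$, the inequality $|P_{H_z}(x'-x)|\le|P_{L_z}h|$ gives (2.4) with $F_a=H_z^\perp$ and $r=n-k$. Lemma 2.2 applies. ∎

### 2.3. Steep mappings

The counterexamples use a one-sided snowflake embedding, in the spirit of Assouad [2]. We include a construction in the dimension we need.

**Lemma 2.4.** *For each $k\ge1$ there is a continuous $W:\mathbb R^k\to\mathbb R^{2k+1}$ such that $|W(x)|\le|x|+C$ and*

$$|W(x)-W(x')|^2/|x-x'|\to\infty\quad\text{as }0<|x-x'|\to0.$$

*Proof.* Call a map $\Psi$ *$c$-regular*, where $c\ge1$, if

$$c^{-1}\min\{|a-b|,1\}\le|\Psi(a)-\Psi(b)|\le c|a-b|.$$

The constants multiply under composition. They are preserved by products with an identity map and by the rescalings $\rho\Psi(\cdot/\rho)$ with $\rho\ge1$.

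For $A\ge3$, consider the segments $\{4i\}\times[0,4A-2\pi]$, $i\in\mathbb Z$. Join consecutive segments, alternately at the top and the bottom, by semicircles of radius $2$. Let $\gamma$ be a unit-speed parametrization of this curve from left to right, with continuous unit normal $\mathbf n$. Define

$$\Psi_A(t,\tau)=\gamma(t)+\tau\mathbf n(t),\qquad \Psi_A:\mathbb R\times[-1,1]\to\mathbb R\times[-4A,4A].$$

The first coordinate of $\Psi_A(t,\tau)$ differs from $t/A$ by a bounded amount.

The map $\Psi_A$ is injective and piecewise smooth, and the singular values of its derivative lie in $[1/2,3/2]$. Its image consists of rectangles and half-annuli, and nonadjacent pieces are at distance at least $2$. Two points in the same or adjacent pieces can be joined within the image by a path of length at most an absolute constant times their distance. Hence $\Psi_A$ is $c$-regular with $c$ independent of $A$.

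Fix $B\ge3$. On $\Sigma=\mathbb R^k\times[-1,1]^{k+1}$, with coordinates $(x,y)$, perform the following operations.

1. For $i=1,\dots,k$, apply $\Psi_{B^k}$ to $(x_i,y_i)$.
2. For $i=1,\dots,k$ in turn, apply $\rho_i\Psi_B(\cdot/\rho_i)$ to $(x_i,y_{k+1})$, where $\rho_i=(4B)^{i-1}$.
3. Divide all coordinates by $(4B)^k$.

After the $i$-th map in step 2 we have $|y_{k+1}|\le(4B)^i$. The composition is therefore a well-defined map $\Phi:\Sigma\to\Sigma$. Put $\lambda=c^{-2k}(4B)^{-k}$ and $\theta=4^kB^{2k+1}$. Then

$$\lambda\min\{|a-b|,1\}\le|\Phi(a)-\Phi(b)|\le c^{2k}(4B)^{-k}|a-b|,$$

and $\Phi(x,y)-(x/\theta,0)$ is bounded. Choose $B$ so large that $\Phi$ is a contraction and $\lambda^2\theta=c^{-4k}4^{-k}B>1$.

Consider the continuous maps $W:\mathbb R^k\to\Sigma$ for which $W(x)-(x,0)$ is bounded. They form a complete space under the uniform distance. The contraction principle gives such a map with $W(x)=\Phi(W(\theta x))$.

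There is $C_1$ such that $|W(x)-W(x')|\ge1$ whenever $|x-x'|\ge C_1$. For $0<|x-x'|<C_1$, let $i$ be the least integer with $\theta^i|x-x'|\ge C_1$. Iterating the lower bound for $\Phi$ gives $|W(x)-W(x')|\ge\lambda^i$. Thus

$$\frac{|W(x)-W(x')|^2}{|x-x'|}\ge\frac{(\lambda^2\theta)^i}{C_1\theta}\to\infty.\qquad∎$$

**Definition 2.5.** Let $s_0:\mathbb R^k\to\mathbb R^m$ be continuous with at most quadratic growth. We say that $s_0$ is *steep at $a$* if, for some $\eta\in\mathbb R^m$,

$$\langle\eta,s_0(a+h)-s_0(a)\rangle/|h|\to+\infty\quad\text{as }h\to0.$$

Treating small and large $h$ separately gives two estimates. For every $\delta>0$ and every bounded set of points $a$, there is $C$ with

$$|s_0(a+h)-s_0(a)|\le\delta+C|h|^2\quad\text{for all }h. \tag{2.7}$$

If $s_0$ is steep at $a$, then for every $\zeta\in\mathbb R^k$ there is $C$ with

$$\langle\zeta,h\rangle-\langle\eta,s_0(a+h)-s_0(a)\rangle\le C|h|^2\quad\text{for all }h. \tag{2.8}$$

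**Proposition 2.6.**

(i) *For $m=2k+2$, some $s_0:\mathbb R^k\to\mathbb R^m$ is steep at every point.*

(ii) *For $1\le m\le2k+1$, some $s_0:\mathbb R^k\to\mathbb R^m$ is steep at every point of a compact set $K$ with $\dim_HK\ge(m-1)/2$.*

*Proof.* (i) Take $s_0=(W,|W|^2)$ and $\eta=(-2W(a),1)$. Then $\langle\eta,s_0(x)-s_0(a)\rangle=|W(x)-W(a)|^2$, and Lemma 2.4 applies.

(ii) Put $l=m-1$ and choose an injection $\iota:\{0,1\}^l\to\{0,1,2,3\}^k$. For a sequence $\beta=(\beta_i)_{i\ge1}$ in $\{0,1\}^l$, set

$$x_\beta=\sum_i4^{-i}i^{-5}\iota(\beta_i),\qquad W_\beta=\sum_i2^{-i}i^{-1}\beta_i.$$

If $\beta$ and $\beta'$ first differ at index $i$, summing the tails gives

$$\frac{4^{-i}}{(i+1)^6}\le|x_\beta-x_{\beta'}|_\infty\le\frac{4^{1-i}}{i^5},\qquad |W_\beta-W_{\beta'}|_\infty\ge\frac{2^{-i}}{(i+1)^2}.$$

Let $K$ be the compact set of all $x_\beta$. Under the uniform product measure, a subset of $K$ of diameter less than $4^{-i}(i+1)^{-6}$ has mass at most $2^{-li}$. The mass distribution principle gives $\dim_HK\ge l/2$.

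The map $W(x_\beta):=W_\beta$ is continuous on $K$, and $|W(a)-W(b)|^2/|a-b|\to\infty$ as $0<|a-b|\to0$ in $K$. Extend $W$ to a bounded continuous map on $\mathbb R^k$, and define

$$\omega(x)=\min_{b\in K}\big(|W(x)-W(b)|^2+|x-b|^{1/2}\big),\qquad s_0=(W,|W|^2+\omega).$$

The function $\omega$ is continuous and vanishes on $K$. Let $a\in K$ and $\eta=(-2W(a),1)$, and let $b$ attain the minimum in $\omega(x)$. Then

$$\langle\eta,s_0(x)-s_0(a)\rangle=|W(x)-W(a)|^2+\omega(x)\ge\tfrac12|W(a)-W(b)|^2+|x-b|^{1/2}.$$

Either $|x-b|\ge|x-a|/2$, or $|x-a|/2<|a-b|<2|x-a|$. In both cases the right side divided by $|x-a|$ tends to infinity as $x\to a$. ∎

## 3. Flatness of the Value Function

### 3.1. Flat directions

**Definition 3.1.** Let $\bar x\in O$ and $\bar y\in S(\bar x)$. A pair $(u,v)$ is *flat at $(\bar x,\bar y)$* if, for all $t_i\downarrow0$ and $u_i\to u$, there are $y_i\in\Gamma(x_i)$ for large $i$, where $x_i=\bar x+t_iu_i$, such that

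$$\frac{y_i-\bar y}{t_i}\to v,\qquad\liminf_{i\to\infty}\frac{f(x_i,y_i)-V(x_i)}{t_i}=0. \tag{3.1}$$

Let $\mathcal F(\bar x,\bar y)$ be the set of $u$ that occur in a flat pair. Let $\operatorname{def}(\bar x,\bar y)$ be the least codimension of a closed subspace contained in $\mathcal F(\bar x,\bar y)$. The *defect* at $\bar x$ is

$$\operatorname{def}(\bar x)=\sup_{\bar y\in S(\bar x)}\operatorname{def}(\bar x,\bar y).$$

Thus $\operatorname{def}(\bar x)=0$ means that every direction is flat at every solution. The link between $o(t)$-optimal paths and the linearized problem, which is (a)⇔(c) below, is classical for smooth data [8, Chapter 4].

**Proposition 3.2.** *For $\bar z=(\bar x,\bar y)$ as above and $w=(u,v)$, the following are equivalent.*

(a) *The pair $w$ is flat at $\bar z$.*

(b) *Condition (3.1) holds for some $t_i\downarrow0$, $u_i\to u$ and $y_i\in\Gamma(x_i)$.*

(c) *$w\in T(\bar z;\Lambda)$ and $f'(\bar z;w)=V'(\bar x;u)$.*

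(d) *$\langle p,w\rangle\le V'(\bar x;u)$ for all $p\in\partial\varphi(\bar z)$.*

(e) *$M(\bar z;w)\ne\emptyset$.*

(f) *$M(\bar z;w)=\partial V(\bar x;u)$.*

*Proof.* The implication (a)⇒(b) is immediate. The functions $f$ and $V$ are locally Lipschitz and directionally differentiable. So whenever $(y_i-\bar y)/t_i\to v$, the second quotient in (3.1) tends to $f'(\bar z;w)-V'(\bar x;u)$. This gives (b)⇒(c).

Assume (c). By convexity, $\Lambda$ contains points $(x_i',y_i')=\bar z+t_iw+o(t_i)$. By (2.1) there are $y_i\in\Gamma(x_i)$ with $y_i-y_i'=o(t_i)$. This proves (a). The equivalence (c)⇔(d) follows from (2.3).

The maximizers of a linear functional on a sum of sets are the sums of its maximizers on the summands. Hence Lemma 2.1 and (2.2) give

$$M(\bar z;w)=\{x^*\in\partial V(\bar x)\mid\langle x^*,u\rangle=\sigma(w)\}.$$

If $\sigma(w)>V'(\bar x;u)$, this set is empty. If $\sigma(w)=V'(\bar x;u)$, it equals $\partial V(\bar x;u)$, which is nonempty by weak\* compactness. ∎

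**Remark 3.3.** Let $S(\bar x;u)$ be the set of points of $S(\bar x)$ that are limits of solutions $y_i\in S(\bar x+t_iu_i)$ with $t_i\downarrow0$ and $u_i\to u$. By (a)⇔(b), directional $V$-flatness in the sense of [14] holds in direction $u$ exactly when $u\in\mathcal F(\bar x,\bar y)$ for some $\bar y\in S(\bar x;u)$.

If $\dim Y<\infty$ and $S(\bar x)$ is bounded, then $S(\bar x;u)\neq\emptyset$. Indeed, suppose $x_i\to\bar x$ and $y_i\in S(x_i)$ with $|y_i|\to\infty$. Taking limits on the segments from $\bar z$ to $(x_i,y_i)$ would give points of $S(\bar x)$ at every distance from $\bar y$. So such sequences are bounded, and their cluster points lie in $S(\bar x)$. In this situation, $\operatorname{def}(\bar x)=0$ implies directional $V$-flatness in every direction.

### 3.2. Flatness at almost every parameter

In this subsection $m=\dim Y<\infty$, and the spaces $L,H,R$ refer to $G=\partial\varphi$. We put

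$$j=2\ \text{ if $f$ is Gâteaux differentiable},\qquad j=1\ \text{ otherwise}.$$

**Lemma 3.4.** *Let $z=(x,y)$ with $x\in O$ and $y\in S(x)$. If $\operatorname{def}(x,y)\ge k\ge1$, then $\dim H(z)\ge k$ and $\dim R(z)\ge j$.*

*Proof.* Fix $x^*\in\partial V(x)$, so that $(x^*,0)\in\partial\varphi(z)$. Suppose $u$ annihilates $H(z)$. On $L(z)$, the functional $(\xi,\eta)\mapsto\langle\xi,u\rangle$ then depends only on $\eta$. Since $\dim Y<\infty$, it equals $-\langle\eta,v\rangle$ for some $v\in Y$. Thus

$$\langle p,(u,v)\rangle=\langle x^*,u\rangle\le V'(x;u)\quad\text{for all }p\in\partial\varphi(z).$$

By Proposition 3.2(d), $\mathcal F(z)$ contains the annihilator of $H(z)$. Hence $\dim H(z)\ge k$.

If $R(z)=\{0\}$, then $\partial\varphi(z)=\partial V(x)\times\{0\}$. Every pair satisfies (d), so $\operatorname{def}(x,y)=0$, a contradiction.

Finally, suppose that $f$ is differentiable and $R(z)=\mathbb R\eta$. Then $\partial\varphi(z)$ is a translate of a cone and lies in $X^*\times\mathbb R\eta$. Fix $u$. The function $\sigma(u,\cdot)$ depends only on $\langle\eta,v\rangle$. As a function of this number, it is affine on a closed interval and $+\infty$ elsewhere.

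For small $t>0$ and $y_t\in S(x+tu)$, the subgradient inequality gives

$$\sigma\big(u,(y_t-y)/t\big)\le\big(V(x+tu)-V(x)\big)/t.$$

Together with (2.3), this shows that $\inf_v\sigma(u,v)=V'(x;u)$. An affine function that is bounded below on a nonempty closed interval attains its infimum there. Hence every $u$ is flat, which is again a contradiction. ∎

**Theorem 3.5.** *Let $X=\mathbb R^n$ and $1\le k\le n$, and put $E_k=\{x\in O\mid\operatorname{def}(x)\ge k\}$. If $m>j$, then*

$$\mathcal H^{\,n-k+(m-j)/2}(E_k)=0.$$

*If $m=j$, then $E_k$ is a countable union of Lipschitz images of subsets of $\mathbb R^{n-k}$. If $m<j$, it is empty.*

*Proof.* Lemma 3.4 shows that $E_k$ is empty if $m<j$ and that $E_k\subset Z_{k,j}$ otherwise. Apply Proposition 2.3. ∎

For example, with one parameter, the set where flatness fails is countable for $m=1$, $\mathcal H^{1/2}$-null for $m=2$, and Lebesgue null for $m=3$. We next allow infinitely many parameters.

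**Theorem 3.6.** *Let $X$ be separable. There is a meager, Gauss null $F_\sigma$ set $E\subset X$ such that*

$$\operatorname{def}(x)\le\max\{0,\lfloor(m-j-1)/2\rfloor\}\qquad\text{for all }x\in O\setminus E.$$

*In particular, suppose that $m\le3$, or that $m\le4$ and $f$ is differentiable. Then for all $x\in O\setminus E$, $y\in S(x)$ and $u\in X$ there is a flat pair $(u,v)$, and*

$$\partial V(x;u)=M\big((x,y);(u,v)\big).$$

*Proof.* Put $k=\max\{1,\lceil(m-j)/2\rceil\}$, so that the asserted bound is $k-1$. Let $E$ be the set of $x\in X$ such that $\dim H(x,y)\ge k$ and $\dim R(x,y)\ge j$ for some $y$. By Lemma 3.4, the bound holds outside $E$.

For $e=(e_1,\dots,e_k)\in X^k$, let $E(e)$ be the set of $x$ for which there exist $y\in Y$ and $p_a,q_a\in\partial\varphi(x,y)$, $1\le a\le k+j$, whose differences $(\xi_a,\eta_a)=p_a-q_a$ satisfy

$$\eta_1=\dots=\eta_k=0,\qquad\det(\langle\xi_a,e_b\rangle)_{a,b\le k}\ne0,\qquad\operatorname{Gram}(\eta_{k+1},\dots,\eta_{k+j})\ne0.$$

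Here $\operatorname{Gram}$ denotes the Gram determinant. For every countable dense set $D\subset X$ we have $E=\bigcup_{e\in D^k}E(e)$.

For an integer $i$, require in addition that $y,p_a,q_a$ have norm at most $i$ and that both determinants have absolute value at least $1/i$. The resulting subset of $E(e)$ is closed. This follows from weak\* sequential compactness and the norm–weak\* sequential closedness of the graph of $\partial\varphi$. Hence $E(e)$ is $F_\sigma$.

Fix $x_0\in X$ and write $t\cdot e=\sum_bt_be_b$ for $t\in\mathbb R^k$. The mapping

$$G(t,y)=\big\{\big((\langle\xi,e_b\rangle)_{b\le k},\eta\big)\ \big|\ (\xi,\eta)\in\partial\varphi(x_0+t\cdot e,y)\big\}$$

is monotone and convex-valued on $\mathbb R^k\times Y$. The set $\{t\mid x_0+t\cdot e\in E(e)\}$ is empty if $m<j$. Otherwise it lies in the set $Z_{k,j}$ of this mapping. By Proposition 2.3 with $n=k$, it is countable or $\mathcal H^{(m-j)/2}$-null. Since $k\ge(m-j)/2$, it is Lebesgue null in $\mathbb R^k$.

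Consequently $E(e)$ has empty interior, and so $E$ is meager. Now let $\gamma$ be a nondegenerate Gaussian measure. Its Cameron–Martin space is dense, and translations by elements of that space preserve $\gamma$-null sets [7]. Choose $D$ inside it. By Fubini's theorem,

$$\int_{\mathbb R^k}\gamma(E(e)-t\cdot e)\,dt=0\qquad(e\in D^k).$$

Hence $\gamma(E(e))=0$ for all $e\in D^k$, and $\gamma(E)=0$. The last assertion follows from Proposition 3.2. ∎

### 3.3. Programs that are nowhere flat

We first realize a prescribed mapping as the solution mapping of a convex program.

**Lemma 3.7.** *Let $Q$ be a bounded linear map from $X$ to a Hilbert space, and let $s:X\to Y$. Suppose that for each $a\in X$ and $\delta>0$ there is $C$ with*

$$\|s(a+h)-s(a)\|\le\delta+C\|Qh\|^2\quad\text{for all }h. \tag{3.2}$$

*Then there is a continuous convex $f$ whose unconstrained program satisfies*

$$V(x)=\|Qx\|^2,\qquad S(x)=\{s(x)\},\qquad\ker Q\subset\mathcal F(x,s(x))$$

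*for all $x$. Moreover, suppose that $(\xi,y^*)\in X^*\times Y^*$ satisfies, for some $C$,*

$$\langle\xi,h\rangle+\langle y^*,s(a+h)-s(a)\rangle\le C\|Qh\|^2\quad\text{for all }h. \tag{3.3}$$

*Then $\langle\xi,u\rangle+\langle y^*,v\rangle\le0$ for every flat pair $(u,v)$ at $(a,s(a))$.*

*Proof.* By (3.2), $s$ is continuous and is constant along $\ker Q$. Let $f$ be the supremum of the continuous affine minorants of

$$g(x,y)=\|Qx\|^2+\|y-s(x)\|.$$

Then $\|Qx\|^2\le f(x,y)\le g(x,y)$. Hence $f$ is convex and continuous, $V(x)=\|Qx\|^2$, and $s(x)\in S(x)$. For $u\in\ker Q$ the pair $(u,0)$ is flat, by Proposition 3.2(b).

Suppose that (3.3) holds with some $\delta\ge0$ added to its right side. Choose $\varepsilon>0$ with $\varepsilon C\le1$ and $\varepsilon\|y^*\|\le1$. We claim that

$$f(a+h,y)\ge V(a)+\langle\nabla V(a),h\rangle+\varepsilon\big(\langle\xi,h\rangle+\langle y^*,y-s(a)\rangle-\delta\big). \tag{3.4}$$

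Indeed, the right side is affine and is at most

$$V(a)+\langle\nabla V(a),h\rangle+\|Qh\|^2+\|y-s(a+h)\|=g(a+h,y).$$

If $y\ne s(a)$, take $\xi=0$ and a unit functional $y^*$ with $\langle y^*,y-s(a)\rangle=2\delta>0$. By (3.2), inequality (3.4) applies and gives $f(a,y)\ge V(a)+\varepsilon\delta$. So the solution is unique.

If (3.3) holds as stated, then (3.4) with $\delta=0$ shows that $(\nabla V(a)+\varepsilon\xi,\varepsilon y^*)\in\partial f(a,s(a))$. Proposition 3.2(d) gives the last assertion. ∎

**Theorem 3.8.** *In each of the following cases there is an unconstrained convex program with a continuous quadratic value function, a continuous single-valued solution mapping $s$, and the stated property.*

(i) *If $\dim X\ge k\ge1$ and $\dim Y\ge2k+2$: the set $\mathcal F(x,s(x))$ is one fixed closed subspace of codimension $k$ for all $x\in X$.*

(ii) *If $X$ is separable and $\dim Y=\infty$: $\mathcal F(x,s(x))=\{0\}$ for all $x\in X$.*

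(iii) *If $X=\mathbb R^n$, $Y=\mathbb R^m$, $1\le k\le n$ and $1\le m\le2k+1$: $\dim_HE_k=n-k+(m-1)/2$.*

*In each case, the same value function and the same flat directions occur for a program with a linear objective and decision space $Y\times\mathbb R$.*

*Proof.* (i) Choose a bounded linear surjection $Q:X\to\mathbb R^k$ and a linear map $J:\mathbb R^{2k+2}\to Y$ with a bounded left inverse $\Pi$. Put $s=J\circ s_0\circ Q$, with $s_0$ from Proposition 2.6(i). By (2.7), Lemma 3.7 applies.

Let $\eta$ witness steepness at $Qa$. By (2.8), condition (3.3) holds for $\xi=Q^*\zeta$ and $y^*=-\Pi^*\eta$, for every $\zeta\in\mathbb R^k$. A flat pair at $(a,s(a))$ therefore satisfies

$$\langle\zeta,Qu\rangle\le\langle\eta,\Pi v\rangle\quad\text{for all }\zeta\in\mathbb R^k.$$

This forces $Qu=0$. Hence $\mathcal F(a,s(a))=\ker Q$.

(ii) Choose functionals $x_i^*$, $i\ge1$, of norm at most one that separate the points of $X$. An infinite biorthogonal system in $Y$ provides bounded linear maps $J_i:\mathbb R^4\to Y$ and $\Pi_i:Y\to\mathbb R^4$ with $\|J_i\|\le1$ and $\Pi_iJ_l=\delta_{il}I$. With $s_0:\mathbb R\to\mathbb R^4$ from Proposition 2.6(i), define

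$$Qx=\big(2^{-i/2}\langle x_i^*,x\rangle\big)_i\in\ell^2,\qquad s(x)=\sum_i2^{-i}J_i\,s_0(\langle x_i^*,x\rangle).$$

Summing (2.7) gives (3.2). Let $\eta_i$ witness steepness at $\langle x_i^*,a\rangle$. By (2.8), condition (3.3) holds for $\xi=\zeta x_i^*$ and $y^*=-2^i\Pi_i^*\eta_i$, for every $\zeta\in\mathbb R$. As in (i), a flat pair has $\langle x_i^*,u\rangle=0$ for all $i$. Hence $u=0$.

(iii) Repeat the proof of (i) with $s_0$ from Proposition 2.6(ii), $J=I$, and $Q$ the projection onto the first $k$ coordinates. It gives $K\times\mathbb R^{n-k}\subset E_k$, so $\dim_HE_k\ge n-k+(m-1)/2$. Theorem 3.5 gives the reverse inequality.

For the last statement, minimize $\tau$ subject to $f(x,y)\le\tau$. The tangent cone to $\operatorname{epi}f$ is the epigraph of the directional derivative of $f$. By Proposition 3.2(c), the flat directions are unchanged. ∎

Thus the bounds in Theorems 3.5 and 3.6 are sharp for both values of $j$. Taking $k=1$ answers the question in the introduction.

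**Corollary 3.9.** *Let $X\ne\{0\}$ be separable and let $Y$ be any Banach space. The following are equivalent.*

(a) *$\dim Y\le3$.*

(b) *Every program (1.1) has defect zero on $O$ outside a meager Gauss null set.*

(c) *Every program (1.1) has defect zero at some point of $O$.*

*For differentiable objectives, the same holds with $\dim Y\le4$ in (a).*

**Remark 3.10.** Theorem 3.6 does not come from any regularity of $S$. Apply Lemma 3.7 to the map $s=W:\mathbb R\to\mathbb R^3$ of Lemma 2.4. Then $|s(x')-s(x)|/|x'-x|\to\infty$ as $x'\to x$, at every $x$. So $S$ is nowhere inner calm [6], nowhere inner calm\* even in the fuzzy sense [5], and nowhere strongly directionally inner semicompact [14] in a direction $u\ne0$. Nevertheless, this program is flat in every direction at almost every parameter.

### 3.4. Nonconvex objectives and projected tangent cones

Recall that $f$ is *lower-$C^2$* if on every ball $f+\rho|\cdot|^2$ is convex for some $\rho$. Definition 3.1 applies to such objectives without change.

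**Proposition 3.11.** *Let $X=\mathbb R^n$ and $Y=\mathbb R^m$. Let $f$ be lower-$C^2$, let $\Lambda$ be compact and convex, and put $O=\operatorname{int}\operatorname{dom}\Gamma$. If $m\le2$, then $\operatorname{def}(x)=0$ for almost every $x\in O$. If $m\ge3$, it can happen that $\operatorname{def}(x)\ge1$ for every $x\in O$.*

*Proof.* By (2.1) and compactness, $\Gamma$ and $V$ are locally Lipschitz on $O$. Choose $\rho$ so that $\psi=f+\delta_\Lambda+\rho|\cdot|^2$ is convex, and put $\partial\varphi(z)=\partial\psi(z)-2\rho z$. The support function of this set is $f'(z;\cdot)+\delta_{T(z;\Lambda)}$.

Let $V$ be differentiable at $x$, and let $z=(x,y)$ with $y\in S(x)$. Since $f-V\ge0$ on $\Lambda$, with equality at $z$, we have $(\nabla V(x),0)\in\partial\varphi(z)$. The implications (d)⇒(c)⇒(a) of Proposition 3.2 hold with the same proofs. The first paragraph of the proof of Lemma 3.4 then shows that $H(z)=\{0\}$ implies $\mathcal F(z)=X$.

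Apply Proposition 2.3 to $\partial\psi$ with $k=1$ and $j=0$. The parameters with $H(x,y)\ne\{0\}$ for some $y$ form an $\mathcal H^{n-1+m/2}$-null set. For $m\le2$ this set is Lebesgue null, and Rademacher's theorem completes the first part.

For $m\ge3$, let $f_0$ on $\mathbb R\times\mathbb R^4$ be the function of Lemma 3.7 for $s=(W,|W|^2)$ and $Q=I$. Define

$$f(x,y,y')=f_0\big(x_1,(y,|y|^2)\big)+|y'|^2,\qquad y\in\mathbb R^3,\ y'\in\mathbb R^{m-3}.$$

This is a finite convex function composed with a smooth map, so it is lower-$C^2$ [17, Chapter 10]. Its value function is $x_1^2$ and its unique solution is $(W(x_1),0)$. Take $\Lambda$ to be the product of $[-1,1]^n$ and a ball containing these solutions. A flat pair $(u,(v,v'))$ for $f$ gives the flat pair $\big(u_1,(v,2\langle W(x_1),v\rangle)\big)$ for $f_0$. By the proof of Theorem 3.8(i), $u_1=0$. ∎

Benko [5] asks for conditions under which every tangent vector to an image set is the image of a tangent vector, and proves this under fuzzy inner calmness\*. For projections of convex bodies, we obtain an almost everywhere result that needs only a dimension bound.

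**Corollary 3.12.** *Let $K\subset\mathbb R^{n+1}\times\mathbb R^m$ be a compact convex set with nonempty interior, where $n\ge1$, and let $\pi$ be the projection onto $\mathbb R^{n+1}$. If $m\le3$, then for $\mathcal H^n$-almost every boundary point $b$ of $\pi K$,*

$$\pi\,T(z;K)=T(b;\pi K)\qquad\text{for all }z\in K\cap\pi^{-1}(b).$$

*If $m\ge4$, the equality can fail throughout a nonempty relatively open part of the boundary.*

*Proof.* After a rotation of $\mathbb R^{n+1}$, the boundary of $\pi K$ is locally the graph of

$$V(x)=\min\{\tau\mid(x,\tau,y)\in K\}$$

over an open subset of $\mathbb R^n$. This program has a linear objective and $m+1\le4$ decision variables. By Theorem 3.6 and Proposition 3.2(c), for almost every $x$ the convex cone $\pi T(z;K)$ contains the graph of $V'(x;\cdot)$ for all $z$ above $b=(x,V(x))$. It also contains $(0,1)$. Hence it contains $\operatorname{epi}V'(x;\cdot)=T(b;\pi K)$. The reverse inclusion always holds, and $V$ is locally Lipschitz, so the first assertion follows.

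For $m\ge4$, take $f$ from Theorem 3.8(i) with $k=1$, and intersect its epigraph with a large ball. For $x$ near $0$ and a direction $u$ that is not flat, the vector $(u,V'(x;u))$ lies in $T(b;\pi K)$ but not in $\pi T(z;K)$. ∎

The break between dimensions three and four recalls the critical values of Euclidean distance functions. These form a null set in $\mathbb R^2$ and $\mathbb R^3$ but can fill an interval in $\mathbb R^4$, by work of Ferry [12] and Fu [13]. Here the threshold arises from the exponent in Proposition 2.3, and it does not depend on the number of parameters.

Finally, we compare with [14, Theorem 3.18]. When $X$ and $Y$ are Asplund, the unconstrained programs of Theorem 3.8 satisfy every hypothesis of that theorem except flatness: the constraint conditions are trivial, and $s$ maps bounded sets into compact sets. In case (ii), and in case (i) with $\dim X=k$, Proposition 3.2 shows that $M((x,s(x));(u,v))$ is empty for every $x$, every $u\ne0$ and every $v$, although $\partial V(x;u)=\{\nabla V(x)\}$. So with four or more decision variables, flatness cannot be avoided by discarding a small set of parameters. With at most three, it holds automatically outside such a set, and the multiplier estimate is an equality.
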